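# Summarizing the Shapes of Random Curves: A Lower Bound for Principal Components of Rank Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

How many principal components are needed to describe the shapes in a family of curves? Do smoother curves need fewer? We study these questions when shape is recorded by the rank function of Heckman and Zamar. For Gaussian curves that are infinitely differentiable and satisfy a four-point nondegeneracy condition, the $k$th eigenvalue of the rank function is asymptotic to $\kappa k^{-3}$, with an explicit $\kappa>0$. This holds even for random cubics. The cause is a square root singularity that appears wherever a curve passes through the height of one of its own turning points. A lower bound of order $k^{-3}$ holds for any smooth random curve in general position for which these locations have a distribution that is not singular. In contrast, ranking preserves the exponent $2H+1<3$ of fractional Brownian motion.

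**Keywords:** rank function, rank correlation, functional principal components, eigenvalue asymptotics, Rice formula

## 1 Introduction

Principal component analysis works well on smooth curves because their eigenvalues decrease quickly. If annual precipitation curves are fitted with two harmonics and a constant, five components describe the fitted curves exactly. Much of that variation, however, may be in level and scale, when the question of interest is which seasons are wetter than which.

Heckman and Zamar (1999) remove all increasing transformations of the response by replacing a curve $x$ on $[0,1]$ with its rank function
$$r^x(t)=\mu\{s:x(s)<x(t)\}+\tfrac12\mu\{s:x(s)=x(t)\}.$$
We take $\mu$ to be Lebesgue measure. When all level sets are null, their rank correlation is
$$\rho(x,y)=12\int_0^1\big(r^x-\tfrac12\big)\big(r^y-\tfrac12\big). \tag{1}$$
They estimate $\rho$, use it to cluster curves, and end by proposing a principal component analysis of rank functions.

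We determine how much compression such an analysis can give. Let $X$ be a random curve and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the covariance operator of $r^X$ on $L^2[0,1]$. For smooth nondegenerate Gaussian curves we prove that
$$\lambda_k\sim\frac{2}{\pi^2}\Big(\int_0^1a(t)^{1/3}dt\Big)^3k^{-3},$$
with an explicit positive function $a$. The eigenvalues of $X$ itself decrease faster than every power, and may vanish after the third. The loss cannot be avoided by another basis or by smooth scores with positive derivative. It also limits every attempt to express $\rho$ as an inner product of finitely many features.

We know of no earlier result on the decay of these eigenvalues. The closest work is that of Xie and Zhu (2026), who give the covariance kernel of the Brownian rank function and use it to calculate the variance of $\rho$ between independent paths. Theorem 4 below includes the eigenvalue asymptotics of their kernel.

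Several of our ingredients are classical. Singularities of an occupation distribution at critical values go back to van Hove (1953). A jump at a variable location is known to slow linear approximation (Cohen and d'Ales, 1997, Ohlberger and Rave, 2016). Our eigenvalue counting follows Kac, Murdock and Szegő (1953) and the perturbation method of Birman and Solomyak (1970). The work here is to identify the singularities that govern the spectrum of a rank function, and to show that the rest of the function is negligible on average, although Gaussian paths come arbitrarily close to having degenerate turning points.

Section 2 describes the singularities and gives the general lower bound. Section 3 contains the exact asymptotics and two examples. Section 4 gives the consequences for approximation. The longer proofs are in the Appendix.

## 2 Definition of Echoes and a Lower Bound

Call a zero of $x'$ a *turning point*. We say that $x\in C^4[0,1]$ is *regular* if

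- neither 0 nor 1 is a turning point,
- $x''\neq0$ at each turning point, and
- the heights of the turning points differ from each other and from $x(0)$ and $x(1)$.

We allow $x(0)=x(1)$, so periodic curves can be regular.

An *echo* of a turning point $c$ is a point $\tau\ne c$ with $x(\tau)=x(c)$. Its *weight* is
$$w=|x'(\tau)|\,/\,|x''(c)|.$$
A regular curve has finitely many echoes. Each lies in $(0,1)$, belongs to one turning point, and has positive weight. Echoes exist exactly when some turning point is not a global extremum, so every regular curve with two interior modes has one. The regular curves form an open subset of $C^4[0,1]$. On this set the turning points and echoes are locally $C^1$ functions of the curve, by the implicit function theorem.

**Lemma 1** *Let $x$ be regular.*

a. *If $\tau$ is an echo with weight $w$, there are $\sigma\in\{-1,1\}$ and $b$ with $b^2=8w$ such that $r^x(t)-b\,(\sigma(t-\tau))_+^{1/2}$ is Lipschitz near $\tau$. Near any point that is not an echo, $r^x$ is Lipschitz.*

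b. *If $c$ is a turning point and $s$ is the sign of $x''(c)$, then $r^x(t)-2s|t-c|$ has a Lipschitz derivative near $c$.*

**Proof.** We have $r^x=F\circ x$, where $F(y)=\mu\{x\le y\}$. The function $F$ is locally Lipschitz away from the heights of the turning points.

Near $c$, Taylor's formula gives $x=x(c)+s\phi^2$, where $\phi$ is $C^2$, $\phi(c)=0$ and $\phi'(c)=(|x''(c)|/2)^{1/2}$. Put $D(z)=\phi^{-1}(z)-\phi^{-1}(-z)$. This is an odd $C^2$ function with $D'(0)^2=8/|x''(c)|$. Every other solution of $x(t)=x(c)$ is interior and has $x'(t)\neq0$. So, for $y$ near $x(c)$,
$$F(y)=F_0(y)+sD\Big(\big(s(y-x(c))\big)_+^{1/2}\Big),\qquad F_0\in C^2.$$
Near $c$ this gives $r^x=F_0\circ x+s|D\circ\phi|$. Since $(D\circ\phi)'(c)=2$, part b follows.

Near $\tau$, write $s(x(t)-x(c))=\sigma(t-\tau)q(t)$, where $q$ is $C^1$ and $q(\tau)=|x'(\tau)|$. Both $D(\sqrt u)-D'(0)\sqrt u$ and $(\sigma(t-\tau))_+^{1/2}(q(t)^{1/2}-q(\tau)^{1/2})$ are locally Lipschitz. This proves part a. ∎

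A singularity at a fixed location costs just one component, so the singularities have to vary to affect the rate. We say that the echoes of $X$ *move* if no fixed Lebesgue null set contains all of them with probability one. We use the same word for turning points.

**Theorem 1** *Let $X$ be regular with probability one.*

a. *If its echoes move, then $\liminf k^3\lambda_k>0$. The same is true for the covariance eigenvalues of $J\circ r^X$, for every score function $J\in C^2(0,1)\cap L^2(0,1)$ with $J'>0$.*

b. *If its turning points move, then $\liminf k^4\lambda_k>0$.*

See the Appendix for the proof. No moment conditions are needed, and the echoes may depend on each other in any way. Normal scores are covered by part a.

## 3 Asymptotic Results

To obtain the constant we use three conditions, stated formally in the Appendix. Condition A1 is regularity. Condition A2 says that the echoes are absolutely continuously distributed, singly and in pairs. Condition A3 is a moment bound that limits nearly degenerate turning points. Under these conditions, define the *echo intensity* $a$ by
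$$\int_Aa(t)\,dt=E\sum_{\text{echoes }\tau_i\in A}w_i .$$

**Theorem 2** *Under A1 and A3, $\lambda_k=O(k^{-3})$. If A2 also holds, then*
$$k^3\lambda_k\to\kappa\equiv\frac2{\pi^2}\Big(\int_0^1a(t)^{1/3}dt\Big)^3. \tag{2}$$

For Gaussian curves there is a simple sufficient condition, A4. It asks that the first, second and third divided differences at any four points, not including both endpoints, have a nonsingular covariance matrix. The mean is unrestricted.

**Theorem 3** *Let $X$ be a Gaussian process with $C^4$ paths that satisfies A4. Then A1 and A2 hold, the echoes move, and*
$$a(t)=\int_0^1E\big\{X'(t)^2\,\big|\,X'(c)=0,\ X(c)=X(t)\big\}\;p_{c,t}\;dc>0, \tag{3}$$
*where $p_{c,t}$ is the density of $(X'(c),X(t)-X(c))$ at $(0,0)$. If the paths are $C^\infty$, then A3 holds too, so (2) holds with $0<\kappa<\infty$.*

The next result shows that sufficiently rough curves behave differently.

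**Theorem 4** *Let $X$ be fractional Brownian motion on $[0,1]$, with $E(X(t)-X(s))^2=|t-s|^{2H}$ and $0<H<1$. Let $L$ be its continuous occupation density. Then*
$$k^{2H+1}\lambda_k\to\frac{\Gamma(2H+1)\sin\pi H}{\pi^{2H+1}}\Big(\int_0^1\big[E\,L(X(t))^2\big]^{1/(2H+1)}dt\Big)^{2H+1}\in(0,\infty).$$

All three theorems are proved in the Appendix.

**Comments.**

1. The first factor in Theorem 4 is the corresponding limit for $X$ itself (Bronski, 2003). Thus ranking preserves each exponent $2H+1$ in $(1,3)$, while the curves of Theorem 3 stop at exponent 3 however smooth they are.

2. By Hermite interpolation, A4 holds for polynomials of degree at least three, and for trigonometric polynomials of period one and degree at least two, when the coefficients have a nonsingular normal law. It also holds for a stationary Gaussian process whose spectral density has all moments, since a nonzero exponential polynomial vanishes only on a null set. Adding a fixed smooth function preserves A4.

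3. In particular, Theorem 3 applies to full rank least squares fits in these two bases, for a fixed regression function with independent normal errors. Smoothing the data in this way before ranking does not improve the exponent.

4. A measure $\mu$ with a smooth positive density can be reduced to Lebesgue measure by a change of time scale. This preserves A4, so such a choice of $\mu$ affects only the constant in Theorem 3.

The following examples show that both exponents in Theorem 1 are attained.

**Example 1.** Let $X(t)=(t-1/8)^2(t-U)$, with $U$ uniform on $(1/2,1)$. One principal component explains all the variation in $X$. The local maximum at $1/8$ has an echo at $U$, with weight $(U-1/8)/2$. The height of the local minimum recurs only at $(1/2-U)/3<0$, so there is no other echo. The quantities in A3 are bounded, and A1 and A2 hold. Here $a(t)=t-1/8$ on $(1/2,1)$ and $a=0$ elsewhere. Hence
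$$k^3\lambda_k\to\frac2{\pi^2}\Big[\frac3{64}\big(7^{4/3}-3^{4/3}\big)\Big]^3\approx0.0155 .$$

**Example 2.** Let $X(t)=\xi_1\cos2\pi t+\xi_2\sin2\pi t$, with independent standard normal coefficients. There are no echoes. The rank function is a triangular wave with uniform phase, and its nonzero eigenvalues are $4/(\pi n)^4$, $n=1,3,5,\ldots$, each occurring twice. So $\lambda_k\sim4/(\pi k)^4$. By Theorem 3, adding an independent second harmonic of the same form, with any positive variance, changes the exponent from 4 to 3.

## 4 Approximation of Rank Functions and of ρ

One might try to reproduce the similarities used in a cluster analysis from a few nonlinear features of each curve, such as the locations and ranks of its modes. Part b of the next result covers all such features.

**Corollary** *Suppose that A1–A3 hold and $\kappa>0$, as is the case for Gaussian curves with $C^\infty$ paths that satisfy A4.*

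a. *The minimum of $E\,\mathrm{dist}(r^X,\mathcal S)^2$ over $k$-dimensional affine subspaces $\mathcal S$ of $L^2[0,1]$ is asymptotic to $\kappa/(2k^2)$. Piecewise linear functions on an equally spaced grid attain the same order.*

b. *Let $X^*$ be an independent copy of $X$. Minimizing over all square integrable functionals $f_j,g_j$,*
$$\min E\Big[\rho(X,X^*)-\sum_{j=1}^kf_j(X)g_j(X^*)\Big]^2\sim\frac{144\,\kappa^2}{5k^5}.$$

**Proof.** The minimum in a is $\sum_{j>k}\lambda_j$, and the second statement in a follows from Lemma 5. By (1), the nonzero eigenvalues of the kernel $\rho$ are 12 times those of the second moment operator of $r^X-1/2$. That operator differs from the covariance operator by an operator of rank at most one, so its eigenvalues are also asymptotic to $\kappa j^{-3}$. By Schmidt's theorem on best finite rank approximation, the minimum in b is asymptotic to $144\kappa^2\sum_{j>k}j^{-6}$. ∎

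## 5 Conclusions

For smooth nondegenerate Gaussian curves, a linear summary of the rank function with mean squared error $\epsilon$ needs asymptotically $(\kappa/2\epsilon)^{1/2}$ components. Ordinary or smoothed principal components can improve on a fixed piecewise linear basis by at most a constant factor. The constant $\kappa$ is determined by the points at which the curves revisit the heights of their secondary extrema.

These results concern the population operator as $k\to\infty$. When echoes are rare, $\kappa$ can be small, and the first few components may still be a useful summary. We have not studied the joint limit in which the number of curves and the number of grid points grow with $k$. Nor have we treated Gaussian curves whose smoothness lies between that in Theorem 4 and that in Theorem 3.

## 6 Appendix

For a curve $x$, let $N$ be two plus the number of zeros of $x''$, and let
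$$M=1+\max_{j=1,2,3}\|x^{(j)}\|_\infty,\qquad V=\int_0^1\frac{dt}{|x'(t)|+x''(t)^2},\qquad Q(x)=N^4M^2V.$$
The conditions are as follows.

**A1.** $X$ is regular with probability one.

**A2.** For each null set $A\subset[0,1]$, with probability one no echo lies in $A$. For each null set $A\subset[0,1]^2$, with probability one no pair of distinct echoes lies in $A$.

**A3.** $E\,Q(X)<\infty$.

**A4.** Whenever $0\le t_0\le t_1\le t_2\le t_3\le1$ and $t_3-t_0<1$, the divided differences $X[t_0,t_1]$, $X[t_0,t_1,t_2]$ and $X[t_0,t_1,t_2,t_3]$ have a nonsingular covariance matrix.

In A4, repeated points give derivatives. An equivalent condition is that every nonzero linear combination of the four Hermite data that annihilates constants has positive variance.

We write $C$ for a constant that may change from line to line, and $s_k(T)$ for the singular values of an operator $T$. For a random function $Z$ with $E\|Z\|_2^2<\infty$, let $\lambda_k(Z)$ be the eigenvalues of $E\,Z\otimes Z$. These are the squared singular values of the map $f\mapsto\langle Z,f\rangle$ from $L^2[0,1]$ to $L^2(P)$. They interlace with the covariance eigenvalues, so it suffices to prove the theorems for them.

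Divide $[0,1]$ into $k$ equal cells. Let $e_k(f)$ be the $L^2$ distance from $f$ to the functions that are affine on each cell. For $1<\gamma\le4$, put
$$[Z]_\gamma^2=\limsup_k k^{\gamma-1}E\,e_k(Z)^2,\qquad \Lambda_\gamma(a)=\Big(\frac1\pi\int_0^1a^{1/\gamma}\Big)^\gamma.$$
Then $[\cdot]_\gamma$ is a seminorm, and $\Lambda_\gamma$ is continuous on the nonnegative functions in $L^1$. We use the standard bounds $e_k(f)\le Ck^{-1}\|f'\|_2$ and $e_k(f)\le Ck^{-2}\|f''\|_2$, which also hold cell by cell. Since smooth functions are dense in $H^1$, they imply that
$$k\,e_k(f)\to0\quad\text{for every Lipschitz }f. \tag{4}$$

Lemmas 2–4 give the eigenvalues of a random sum of singularities. Lemma 5 is the bound on rank functions that lets us discard the remainder.

**Lemma 2**

a. *$k\lambda_{3k}(Z)\le E\,e_k(Z)^2$.*

b. *Let $T$ and $T_m$ be compact operators and let $\beta>0$. Suppose that $k^\beta s_k(T_m)\to c_m$ for each $m$, that $c_m\to c$, and that $\epsilon_m\equiv\limsup_kk^\beta s_k(T-T_m)\to0$. Then $k^\beta s_k(T)\to c$.*

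c. *If $k^\gamma\lambda_k(Z_m)\to c_m$ for each $m$, $c_m\to c$ and $[Z-Z_m]_\gamma\to0$, then $k^\gamma\lambda_k(Z)\to c$.*

**Proof.** The piecewise affine functions have dimension $2k$, so $\sum_{j>2k}\lambda_j(Z)\le E\,e_k(Z)^2$. This gives a.

For b, apply Ky Fan's inequality $s_{j+k-1}(S+T)\le s_j(S)+s_k(T)$ with $j=\lceil\theta k\rceil$. It yields
$$\limsup k^\beta s_k(T)\le(1+\theta)^\beta(c_m+\theta^{-\beta}\epsilon_m),\qquad c_m\le(1+\theta)^\beta\big(\liminf k^\beta s_k(T)+\theta^{-\beta}\epsilon_m\big).$$
Let $m\to\infty$ and then $\theta\to0$. Part c follows from a and b with $\beta=\gamma/2$. ∎

**Lemma 3** *Let $T$ be a nonnegative operator on $\ell^2(\mathbb Z)$ whose matrix has finitely many nonzero diagonals. Let $a\ge0$ be a trigonometric polynomial with Fourier coefficients $\hat a(j)$. If $|2\pi n|^\gamma T_{n+j,n}\to\hat a(j)$ as $|n|\to\infty$ for each $j$, then $k^\gamma s_k(T)\to\Lambda_\gamma(a)$.*

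**Proof.** Fix $0<\epsilon<R$. Let $T_K$ be the principal submatrix of $(2\pi K)^\gamma T$ on $\epsilon K\le|n|\le RK$. Its entries are $(K/|n|)^\gamma\hat a(j)+o(1)$, uniformly as $K\to\infty$, so its norm is bounded. Expand the trace of $T_K^p$ and use $\sum_{j_1+\cdots+j_p=0}\prod_i\hat a(j_i)=\int a^p$. This gives
$$K^{-1}\,\mathrm{tr}\,T_K^p\to2\int_\epsilon^R\!\int_0^1\big(a(t)u^{-\gamma}\big)^p\,dt\,du,\qquad p=0,1,\ldots.$$
By the method of moments, for $s>0$ the number of eigenvalues of $T_K$ above $s$, divided by $K$, tends to twice the area of $\{(t,u):\epsilon\le u\le R,\ a(t)u^{-\gamma}>s\}$.

Restoring the indices $|n|<\epsilon K$ changes the count by at most $2\epsilon K+1$. Restoring the indices $|n|>RK$ is a perturbation of norm $O(R^{-\gamma})$. Letting $\epsilon\to0$ and $R\to\infty$, we obtain
$$K^{-1}\#\{k:s_k(T)>(2\pi K)^{-\gamma}\}\to2\int_0^1a^{1/\gamma},$$
which is the assertion. ∎

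For $-1/2<\alpha\le1$ and $\gamma=2\alpha+2$, define the real periodic function
$$v_\alpha(t)=\Gamma(\alpha+1)\sum_{n\ne0}(2\pi in)^{-\gamma/2}e^{2\pi int}.$$
Hurwitz's formula (Apostol, 1976, Theorem 12.6) states that $v_\alpha(t)=\zeta(-\alpha,t)$ on $(0,1)$, where $\zeta$ is the Hurwitz zeta function. Therefore
$$v_\alpha(t)=t_+^\alpha+\zeta(-\alpha,t+1),\qquad 0<|t|<1, \tag{5}$$
and the last term is $C^\infty$ on $(-1,1]$.

Write $u_{\sigma,\tau}(t)=v_\alpha(\sigma(t-\tau))$. The frequencies $|n|>k$ of this function have squared norm at most $Ck^{1-\gamma}$. The remaining part has a second derivative with squared norm at most $Ck^{5-\gamma}$. Hence, uniformly in $\sigma$ and $\tau$,
$$e_k(u_{\sigma,\tau})^2\le Ck^{1-\gamma}. \tag{6}$$

**Lemma 4** *Let $Z=\sum_ib_iu_{\sigma_i,\tau_i}$ be a finite random sum with $E(\sum_i|b_i|)^2<\infty$. Suppose that the $\tau_i$ avoid null sets singly and in pairs, as in A2. If $a_0$ is the density of $E\sum_ib_i^2\delta_{\tau_i}$, then*
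$$k^\gamma\lambda_k(Z)\to\Gamma(\alpha+1)^2\Lambda_\gamma(a_0).$$

**Proof.** Separate the terms with $i=j$ from those with $i\ne j$. By the assumptions,
$$E\,Z\otimes Z=\sum_\sigma\int a_\sigma(\tau)\,u_{\sigma,\tau}\otimes u_{\sigma,\tau}\,d\tau+\sum_{\sigma,\sigma'}\iint g_{\sigma\sigma'}(\tau,\tau')\,u_{\sigma,\tau}\otimes u_{\sigma',\tau'}\,d\tau\,d\tau', \tag{7}$$
where the $a_\sigma\ge0$ and the $g_{\sigma\sigma'}$ are integrable and $a_1+a_{-1}=a_0$.

Let $\nu$ be any finite signed measure on $[0,1]^2$. The operator $\int u_{\sigma,\tau}\otimes u_{\sigma',\tau'}\,d\nu$ factors as $A^*SB$. Here $A$ and $B$ map into $L^2(|\nu|)$ by taking inner products with the two factors, and $S$ multiplies by the sign of $\nu$. By (6) and Lemma 2a, $s_k(A)^2$ and $s_k(B)^2$ are at most $C\|\nu\|k^{-\gamma}$. Since $s_{2k-1}(A^*SB)\le s_k(A)s_k(B)$, the $k$th singular value of the operator is at most $C\|\nu\|k^{-\gamma}$.

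By Lemma 2b, we may therefore replace the $a_\sigma$ and $g_{\sigma\sigma'}$ with their Fejér means, which converge in $L^1$. The second sum in (7) then has finite rank and can be ignored. In the Fourier basis the first sum is a banded matrix, whose entries for $n,m\ne0$ are
$$\Gamma(\alpha+1)^2\sum_\sigma(2\pi i\sigma n)^{-\gamma/2}\,\overline{(2\pi i\sigma m)^{-\gamma/2}}\;\hat a_\sigma(n-m).$$
The phases cancel when $n$ and $m$ have the same sign, so Lemma 3 applies. ∎

**Lemma 5** *There is an absolute constant $C$ such that, for every regular $x$ and every $k$,*
$$k^2e_k(r^x)^2\le CQ(x)\qquad\text{and}\qquad\Big(\sum_{\rm echoes}w_i^{1/2}\Big)^2\le CQ(x).$$

**Proof.** Assume $N<\infty$. Each of $x$ and $x'$ has at most $N$ intervals of strict monotonicity.

*Step 1: the weights.* Let $\chi=(|x'|+x''^2)^{1/2}$ and $m=\min\chi$. Then $m\le M$. Where $\chi>0$ we have $|\chi'|\le1/2+|x'''|\le M$ almost everywhere, so $\chi$ is $M$-Lipschitz. Integrating on one side of a minimizer gives
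$$V\ge\int_0^{1/2}\frac{du}{(m+Mu)^2}\ge\frac1{3Mm}. \tag{8}$$
This holds for every $C^3$ curve, with $V=\infty$ if $m=0$. There are at most $N^2$ echoes, and each has weight at most $M/m\le3M^2V$. This proves the second inequality.

*Step 2: the occupation distribution.* Let $\delta>0$. Changing variables on each interval of monotonicity of $x'$, we see that $\{|x'|\le\delta,\ |x''|\ge m/2\}$ has measure at most $4N\delta/m$. If $|x''|<m/2$, then $|x'|\ge x''^2$. So on the rest of $\{|x'|\le\delta\}$ we have $\chi^2\le2\delta$, and that set has measure at most $2\delta V$. By (8),
$$\mu\{|x'|\le\delta\}\le14NMV\delta.$$
The set $\{|x'|>\delta\}$ splits into at most $2N$ intervals on which $x'$ is monotone. Integration by parts bounds the integral of $e^{-i\xi x(t)}$ over each by $4/(\delta|\xi|)$. Optimizing over $\delta$, we find that $\varphi(\xi)=\int_0^1e^{-i\xi x(t)}dt$ satisfies
$$|\varphi(\xi)|\le\Theta|\xi|^{-1/2},\qquad \Theta^2=CN^2MV.$$

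Now $\varphi$ is the Fourier transform of $dF$, where $F(y)=\mu\{x\le y\}$. For $\ell>0$, let $G_\ell$ be the inverse transform of $\varphi(\xi)1\{|\xi|>1/\ell\}/(i\xi)$, and let $F_\ell=F-G_\ell$. Then $F_\ell'$ has transform $\varphi(\xi)1\{|\xi|\le1/\ell\}$. Direct integration and Plancherel's theorem give
$$\|G_\ell\|_\infty\le C\Theta\ell^{1/2},\quad\|G_\ell\|_2\le C\Theta\ell,\quad\|F_\ell'\|_\infty\le C\Theta\ell^{-1/2},\quad\|F_\ell''\|_2\le C\Theta\ell^{-1}. \tag{9}$$
Taking $\ell=|y-y'|$ shows that $|F(y)-F(y')|\le C\Theta|y-y'|^{1/2}$.

*Step 3: composition with $x$.* Put $h=1/k$. On a cell where $\min|x'|<Mh$, the curve varies by at most $2Mh^2$, so $r^x=F\circ x$ varies by at most $C\Theta M^{1/2}h$. Together these cells contribute at most $C\Theta^2Mh^2$ to $e_k(r^x)^2$.

For $d\in\{M/2,M/4,\ldots\}$, let $S_d$ be the union of the remaining cells that have $d\le\min|x'|<2d$. If $S_d$ is nonempty, then $d>Mh/2$, and $d\le|x'|\le4d$ on $S_d$. For $g\ge0$, a change of variables gives $\int_{S_d}g\circ x\le(N/d)\int_{\mathbb R}g$. Write $r^x=G_\ell\circ x+F_\ell\circ x$ with $\ell=dh$. By (9), the contribution of $S_d$ is at most
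$$C\int_{S_d}\Big\{G_\ell(x)^2+h^4F_\ell''(x)^2x'^4+h^4F_\ell'(x)^2x''^2\Big\}\le C\Theta^2\Big\{Ndh^2+\frac{M^2h^3}{d}\mu(S_d)\Big\}.$$
The right side is at most $C\Theta^2h^2\{Nd+M\mu(S_d)\}$. Summing over $d$ gives $e_k(r^x)^2\le C\Theta^2NMh^2\le CQ(x)h^2$. ∎

**Proof of Theorem 1.** For a closed interval $I\subset(0,1)$ with rational endpoints, let $\Omega_I$ be the event that $I$ contains no turning point and exactly one echo $\tau$, which lies in its interior. Every echo is isolated by some such $I$. Since the echoes move, there is an $I$ for which the law of $\tau$ on $\Omega_I$ is not singular. Excluding a null set of values of $\tau$, we obtain an event $\Omega\subset\Omega_I$ of positive probability on which that law is absolutely continuous.

On $I$, the function $r=r^X$ takes values in a compact subset of $(0,1)$. By Lemma 1a, the derivative of $J\circ r-J'(r(\tau))\,r$ is $O(|t-\tau|^{1/2})\,O(|t-\tau|^{-1/2})$, which is bounded. Rescale $I$ to $[0,1]$. By Lemma 1a and (5), the restriction of $J\circ r$ becomes
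$$Y=b\,u_{\sigma,\tau}+R,$$
with $\alpha=1/2$, $b\ne0$ and $R$ Lipschitz. Shrink $\Omega$, keeping its probability positive, so that $|b|$, $\|R\|_\infty$ and $\|R'\|_\infty$ are bounded on it.

By (4) and bounded convergence, $[1_\Omega R]_3=0$. Lemmas 4 and 2c now show that $k^3\lambda_k(1_\Omega Y)$ has a positive limit. Restriction to $I$ and multiplication by $1_\Omega$ cannot increase singular values, and rescaling multiplies them by a constant. This proves a.

For b, isolate a turning point in the same way, using an interval on which the conclusion of Lemma 1b holds. Since $|t|=2t_+-t$, we obtain the same decomposition with $\alpha=1$ and $R'$ Lipschitz. Shrink $\Omega$ so that $\|R''\|_\infty$ is also bounded. Then $e_k(R)\le Ck^{-2}$ on $\Omega$, so $[1_\Omega R]_4=0$. The argument concludes as before, with $\gamma=4$. ∎

**Proof of Theorem 2.** The first statement follows from Lemmas 5 and 2a.

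For the second, take $\alpha=1/2$ and let $Z=\sum_ib_iu_{\sigma_i,\tau_i}$, summed over the echoes, with $b_i$ and $\sigma_i$ from Lemma 1a. By that lemma and (5), $r^X-Z$ is Lipschitz. So $k\,e_k(r^X-Z)\to0$ with probability one. By Lemma 5 and (6), both $k^2e_k(r^X-Z)^2$ and $(\sum_i|b_i|)^2$ are at most $CQ(X)$. Dominated convergence gives $[r^X-Z]_3=0$. Lemma 4 applies with $a_0=8a$, and so by Lemma 2c
$$k^3\lambda_k\to\Gamma(3/2)^2\Lambda_3(8a)=\frac\pi4\cdot\frac8{\pi^3}\Big(\int_0^1a^{1/3}\Big)^3=\kappa.\qquad∎$$

**Proof of Theorem 3.** *Conditions A1 and A2.* By A4 and compactness, the density of $(X'(t),X''(t))$ is bounded uniformly in $t$. The set $\{(u,v):|u|+v^2\le s\}$ has area $Cs^{3/2}$. So, by Jensen's inequality,
$$E\,V^p\le\int_0^1E\big(|X'(t)|+X''(t)^2\big)^{-p}dt<\infty,\qquad1\le p<3/2. \tag{10}$$
By (8), with probability one $X'$ and $X''$ have no common zero. Also $X'(0)X'(1)\ne0$ with probability one.

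We use the following standard conditioning argument. Let $\Phi$ be a $C^1$ map from an open set $O\subset C^4[0,1]$ to $\mathbb R^d$. Suppose that, for each fixed $x\in O$, the Gaussian vector $D\Phi(x)X$ is nonsingular. Then
$$P\{X\in O,\ \Phi(X)\in A\}=0\quad\text{for each null set }A. \tag{11}$$
To see this, fix $x_0\in O$ and put $\xi=D\Phi(x_0)X$. Gaussian regression gives $X=Y+\sum_i\xi_ip_i$, where $Y$ is independent of $\xi$, the $p_i$ are fixed functions, and the vectors $D\Phi(x_0)p_i$ are the standard basis. The vectors $D\Phi(x)p_i$ remain independent in a neighbourhood of $x_0$. There, given $Y$, the map $\xi\mapsto\Phi(X)$ is a local diffeomorphism, so the preimage of $A$ is null. Countably many such neighbourhoods cover $O$, which proves (11).

First apply (11) locally to $\Phi(x)=x(c)-x(c')$, where $c$ is a turning point and $c'$ is another turning point or an endpoint. The derivative in direction $p$ is $p(c)-p(c')$, which has positive variance at $p=X$ by A4. This proves A1.

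The derivative of an echo $\tau$ of $c$ in direction $p$ is $-(p(\tau)-p(c))/x'(\tau)$. For two distinct echoes these functionals are linearly independent, because an echo is never a turning point. They annihilate constants and involve at most four points, all interior. Hence A4 and (11) give A2.

*The intensity.* We use the weighted Rice formula (Azaïs and Wschebor, 2009, Theorems 6.2 and 6.4). Let $Z$ be a $C^1$ Gaussian field from an open subset of $\mathbb R^2$ to $\mathbb R^2$, with each $Z(z)$ nonsingular and, almost surely, no degenerate zeros. Let $g(z)$ be a bounded continuous function of $z$ and of the value at $z$ of a continuous field jointly Gaussian with $Z$, with compact support in $z$. Then
$$E\sum_{Z(z)=0}g(z)=\int E\big\{|\det Z'(z)|\,g(z)\,\big|\,Z(z)=0\big\}\,p_{Z(z)}(0)\,dz.$$

Take $Z(c,t)=(X'(c),X(t)-X(c))$ on $\{(c,t)\in(0,1)^2:c\ne t\}$. Its zeros are the turning points paired with their echoes, and $\det Z'=X''(c)X'(t)$. The hypotheses follow from A4 and A1. Approximate the weight from below by $\min\{n,\,|X'(t)|/(|X''(c)|+1/n)\}$, multiply by a nonnegative test function, and use monotone convergence. By A4 at the points $(c,c,c,t)$, the variable $X''(c)$ is almost surely nonzero given $Z(c,t)=0$. So the factor $|X''(c)|$ cancels, and we obtain the formula in (3). By A4 at the points $(c,c,t,t)$, its integrand is positive. In particular, the echoes move.

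*Condition A3.* Suppose that the paths are $C^\infty$. By Fernique's theorem, each $\|X^{(j)}\|_\infty$ has all moments. So does $N$, by a familiar argument (see Azaïs and Wschebor, 2009, Chapter 3). If $X''$ has at least $kq$ zeros, one of the $k$ cells contains at least $q$ of them. At the midpoint of that cell, Rolle's theorem gives $|X''|\le\|X^{(q+2)}\|_\infty k^{-q}$. Since $X''(t)$ has a uniformly bounded density,
$$P\{N-2\ge kq\}\le P\{\|X^{(q+2)}\|_\infty>k\}+Ck^{2-q}$$
for every $q$. Hölder's inequality and (10) now give $E\,Q(X)<\infty$. Lemma 5 then shows that $a$ is integrable, so $\kappa<\infty$. ∎

**Proof of Theorem 4.** Put $\alpha=H-1/2$, $\gamma=2H+1$ and $d_H=\Gamma(2H+1)\sin\pi H$. We use two known facts. First, there is a two-sided Brownian motion $W$ with
$$X(t)=\frac{d_H^{1/2}}{\Gamma(\alpha+1)}\int_{\mathbb R}\big[(t-s)_+^\alpha-(-s)_+^\alpha\big]dW(s)$$
(Mishura, 2008, Theorem 1.3.1). Second, $L$ has a continuous version, and there is $\delta>0$ such that $E|L(y)-L(y')|^p\le C_p|y-y'|^{p\delta}$ for all even $p$ and $|y-y'|\le1$ (Geman and Horowitz, 1980, Xiao, 1997). By Kolmogorov's criterion, the oscillations of $L$ on unit intervals have uniformly bounded moments. Since $L$ vanishes outside the range of $X$ and $\|X\|_\infty$ has Gaussian tails, $\sup L$ has all moments.

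We will estimate $[\cdot]_\gamma$ by the inequality
$$e_k(f)^2\le k\sum_{\text{cells }I}\int_I\int_I(f(t)-f(s))^2\,ds\,dt. \tag{12}$$

Let $\xi_n=\int_0^1e^{-2\pi ins}dW(s)$, and define
$$Y_q(t)=d_H^{1/2}\sum_{|n|>q}(2\pi in)^{-\gamma/2}\xi_ne^{2\pi int}.$$
Let $\mathcal F_q$ be generated by $W$ on $(-\infty,0]$ and the $\xi_n$ with $|n|\le q$. Then $Y_q$ is independent of $\mathcal F_q$, and the $\mathcal F_q$ together determine $X$. Given $\eta>0$, we can therefore choose $q$ and a real trigonometric polynomial $g$, of fixed degree and with bounded $\mathcal F_q$-measurable coefficients, such that
$$E\int_0^1\big(L(X(t))-g(t)\big)^4dt\le\eta^4.$$

Let $\bar L_{s,t}$ be the average of $L$ between $X(s)$ and $X(t)$. The increment of $r^X-gX$ from $s$ to $t$ equals
$$(\bar L_{s,t}-g(t))(X(t)-X(s))-(g(t)-g(s))X(s).$$
The supremum of $|\bar L_{s,t}-L(X(t))|$ over $|s-t|\le1/k$ tends to zero in $L^4(P)$, by dominated convergence. So (12) and the Cauchy–Schwarz inequality give $[r^X-gX]_\gamma\le C\eta$, with $C$ depending only on $H$.

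The increments of $X-Y_q$ have mean square $O(|t-s|^{2H})$ on $[0,1]$. Also $Y_0(t)=d_H^{1/2}\Gamma(\alpha+1)^{-1}\int_0^1v_\alpha(t-s)\,dW(s)$. By (5), the singular kernels cancel in $X-Y_0$, so the increments of $X-Y_q$ have mean square $O(|t-s|^2)$ on $[\epsilon,1]$ for each $\epsilon>0$. As $g$ and $g'$ are bounded, (12) gives $[g(X-Y_q)]_\gamma=0$ on letting $\epsilon\to0$. Thus $[r^X-gY_q]_\gamma\le C\eta$.

By independence, the second moment operator of $gY_q$ has Fourier matrix
$$T_{nm}=d_H\sum_{|j|>q}|2\pi j|^{-\gamma}\,E\big\{\hat g(n-j)\overline{\hat g(m-j)}\big\}.$$
This satisfies the conditions of Lemma 3 with $a=d_HE\,g^2$. As $\eta\to0$, $E\,g^2$ tends to $E\,L(X(\cdot))^2$ in $L^1$. Lemma 2c gives the stated limit. The limit is positive because $\int_0^1L(X(t))^2dt=\int L(y)^3dy>0$. ∎
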